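\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\proj}{\boldsymbol{\Pi}}
\newcommand{\tsig}{\tilde{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Omnipredicting Single-Index Models by Learning the Inverse Link}
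\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is trained once and then competes with a comparator class on every loss in a family. Hu, Tian, and Yang \cite{HTY25} showed that a list of $\approx\eps^{-2}$ single-index models, efficiently learnable from $\approx\eps^{-4}$ samples, is an $\eps$-omnipredictor against bounded linear functions for the matching losses of all monotone, Lipschitz links.

We give a short, elementary proof of this theorem. Our learner makes one pass over the data. It updates the weights by gradient descent, and the derivative of the \emph{inverse} link by multiplicative weights. In this parameterization the omniprediction error is bounded directly by the regret of the two updates, so we need no isotonic regression, covering numbers, prediction grid, or approachability oracle. The proof uses only $O(\eps^{-2}\log\frac1\eps)$ samples and applies to all monotone links.
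\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A supervised learner is usually told in advance which loss it must minimize. \emph{Omniprediction} \cite{GKR22} withholds this information. The learner commits to a predictor $p$, and a loss is then chosen from a known family. After a post-processing that depends only on that loss, $p$ must do nearly as well as the best comparator for it.

\paragraph{Omniprediction for SIMs.}
A \emph{single-index model} (SIM) is a map $\vx\mapsto\sigma(\vw\cdot\vx)$, where $\sigma$ is a nondecreasing \emph{link}. In this introduction, features and weights lie in the unit ball of $\R^d$, and links map $[-1,1]$ to $[0,1]$. A link induces the \emph{matching loss} $\ell_\sigma(a,y):=\int_0^a(\sigma(s)-y)\dd s$. Given samples from an arbitrary distribution $\calD$, we want a predictor $p$ such that
\begin{equation}\label{eq:omni}
\E_{(\vx,y)\sim\calD}\big[\ell_\sigma(k_\sigma(p(\vx)),y)\big]\le\E_{(\vx,y)\sim\calD}\big[\ell_\sigma(\vw\cdot\vx,y)\big]+\eps
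\end{equation}
for all $\sigma$ and $\vw$, where the post-processings $k_\sigma$ are fixed before any data is seen.

The main theorem of \cite{HTY25} (their Theorem 5, stated informally as Theorem 2) solves this problem for $\beta$-Lipschitz links, using $n=\widetilde O(\min(\beta^2\eps^{-4},\,\beta\eps^{-3}+d\eps^{-2}))$ samples and $\widetilde O(nd\eps^{-2})$ time. The predictor is a \emph{multi-index model}, i.e., a list of $\approx\eps^{-2}$ SIMs called \emph{heads}. Following the Isotron \cite{KS09,KKKS11}, their learner refits the link by Lipschitz isotonic regression after each gradient step. Most of their proof concerns this fit. It needs an optimality property derived from KKT conditions, a generalization bound proved by covering and chaining, and a fast solver built on dynamic programming and segment trees.

\paragraph{Online constructions.}
A second route to \eqref{eq:omni}, the simplest we know of in the literature, is due to \cite{OKK25} and was made modular by \cite{HTY26}. It achieves $\widetilde O(\eps^{-2})$ samples. One online learner proposes linear tests, and another proposes threshold tests on a grid. An outer approachability procedure weighs the tests against each other, and an oracle answers the weighted test by randomizing between grid points. An approximation argument then passes from thresholds to losses. These results apply well beyond SIMs, but their output is a randomized grid-valued predictor, so they do not supply the Lipschitz heads of \cite{HTY25}. This suggests the following question.
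\begin{equation}\label{eq:question}
\textit{Does omniprediction with multi-index models follow directly from textbook regret bounds?}
\end{equation}

\subsection{Our results}

We answer \eqref{eq:question} affirmatively.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro}
Given $n=O(\frac1{\eps^2}\log\frac1{\eps\delta})$ samples, we can compute in $O(nd+n^2)$ time a multi-index model with $O(\frac1{\eps^2}\log\frac1\delta)$ heads that, with probability $\ge1-\delta$, satisfies \eqref{eq:omni} for all nondecreasing links. If we compete only on $\beta$-Lipschitz links onto $[0,1]$, the heads can be taken to have links of the same kind.
\end{theorem}

Theorem~\ref{thm:intro} matches or improves the sample size, runtime, number of heads, and loss family of the main theorem of \cite{HTY25}. Remarks~\ref{rem:compare} and~\ref{rem:links} check this in detail. Our learner keeps their gradient step but replaces isotonic regression, so we make no claim about the Isotron itself.

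The rate $\widetilde O(\eps^{-2})$ was already known for unstructured predictors \cite{OKK25,HTY26}. Our contribution is the proof. It consists of Lemmas~\ref{lem:link} and~\ref{lem:regret} and Proposition~\ref{prop:online}, and its only cited tool is the Azuma--Hoeffding inequality. A final subsampling step (Lemma~\ref{lem:thin}) saves a factor of $\log\frac1\eps$ in the number of heads.

\subsection{Overview of approach}

As in \cite{HTY25}, convexity bounds the excess loss of a predictor $p$ with values in $[0,1]$ by its \emph{omnigap},
\begin{equation}\label{eq:gap}
\E\big[(p(\vx)-y)\,\big(h(p(\vx))-\vw\cdot\vx\big)\big],\qquad\text{where }h=\sigma^{-1}.
\end{equation}
We use two properties of this expression.

\paragraph{The omnigap is linear in the inverse link.}
For fixed $p$, \eqref{eq:gap} is linear in the pair $(h,\vw)$. An inverse link rises from $-1$ to $1$ on $[0,1]$, so half its derivative is a probability density. Thus multiplicative weights on this density, together with gradient steps on $\vw$, produces pairs $(h_t,\vw_t)$ with low regret for maximizing \eqref{eq:gap}, against any sequence of predictors $p_t$.

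\paragraph{A SIM has zero omnigap against itself.}
Take $p_t(\vx):=h_t^{-1}(\vw_t\cdot\vx)$, which is a SIM. Then $h_t(p_t(\vx))-\vw_t\cdot\vx=0$ for every $\vx$, so the learner's own payoff is zero in each round. Its regret against $(h,\vw)$ therefore \emph{equals} the total omnigap of the $p_t$ against $(h,\vw)$, which must then be small.

The second property is what shortens the proof. A link never has to fit the data, so there is no fit to compute or to generalize. The oracle of the online constructions becomes the inversion of an increasing function, and this inversion is also what makes each $p_t$ a SIM. To bound the slope of a head, we simply keep the density above a constant.

\subsection{Related work}

\paragraph{Omniprediction.}
The bound \eqref{eq:gap} is the one-sided form, due to \cite{HTY25}, of loss outcome indistinguishability \cite{GHK23}. We also take from \cite{HTY25} the averaging of post-processed heads and the perturbation of links by a linear function. The closest algorithms are those of \cite{OKK25,HTY26}. In particular, running multiplicative weights over thresholds alongside a learner for the comparators is the idea of \cite{OKK25}, who build on threshold decompositions of proper losses (see \cite{KLST23}). In the multiclass setting, \cite{ROK26} also run two learners in parallel, smoothing the tests so that the base prediction need not be randomized. Deterministic omnipredictors for general classes are given in \cite{NR26}. Finally, \cite{BHH26} show that a one-head omnipredictor always exists, and learn one from $\widetilde O(\eps^{-2})$ samples under a smoothness assumption, with no general polynomial runtime bound.

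\paragraph{Online learning.}
Choosing a forecast at which the current test vanishes is the principle of defensive forecasting \cite{VTS05,KF08}; see \cite{DHI25,FP26} for related approaches to omniprediction. Our regret lemma combines the standard analyses of \cite{Zin03,CMS07} with the ghost iterates of \cite{NJLS09}, which \cite{HTY25} also use. Our link update picks a quantile of a density and reweights its two sides, much as in probabilistic bisection \cite{Hor63}.

\section{Preliminaries}\label{sec:prelims}

Section~\ref{ssec:notation} fixes the setting. Section~\ref{ssec:omni} represents inverse links by densities, and Section~\ref{ssec:regret} proves the regret bound we need.

\subsection{Notation}\label{ssec:notation}

We write $[n]:=\{1,\dots,n\}$, $\ball(r)$ for the Euclidean ball of radius $r$ about the origin of $\R^d$, and $\proj_{\calW}$ for Euclidean projection onto $\calW$. Logarithms are natural, and $\sgn(u)$ is $1$ if $u>0$ and $-1$ otherwise. Runtimes count real arithmetic operations.

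A \emph{density} is a function $\nu:[0,1]\to\R_{\ge0}$ with integral $1$. We let $\ip g\nu:=\int_0^1g(\theta)\nu(\theta)\dd\theta$, and
\begin{equation}\label{eq:h}
h_\nu(q):=\int_0^1\sgn(q-\theta)\,\nu(\theta)\dd\theta=2\int_0^q\nu(\theta)\dd\theta-1,\qquad q\in[0,1].
\end{equation}

\begin{model}[Agnostic SIM]\label{model}
Let $L,R>0$, let $\calD$ be any distribution on $\ball(L)\times[0,1]$, and let $\calW:=\ball(R)$. A \emph{link} is a nondecreasing function $\sigma:[-LR,LR]\to[0,1]$. Fix $\beta\in[\frac1{2LR},\infty]$. If $\beta=\infty$, let $\calS_\beta$ be the set of all links. Otherwise, let $\calS_\beta$ be the set of $\beta$-Lipschitz links onto $[0,1]$.
\end{model}

\subsection{Omniprediction preliminaries}\label{ssec:omni}

The matching loss $\ell_\sigma(a,y)=\int_0^a(\sigma(s)-y)\dd s$ is convex and $1$-Lipschitz in $a$, since its integrand is nondecreasing and lies in $[-1,1]$.

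To define our post-processings, fix $\eta\in(0,\frac14]$, which will also be our step size. For a link $\sigma$, let
\[
\tsig(s):=(1-\eta)\,\sigma(s)+\eta\cdot\frac{s+LR}{2LR}.
\]
This is a strictly increasing link with $|\tsig-\sigma|\le\eta$. For $q\in[0,1]$, let $\tsig^{-1}(q)$ be the unique $a\in[-LR,LR]$ such that $\tsig<q$ on $[-LR,a)$ and $\tsig>q$ on $(a,LR]$. On the range of $\tsig$ this is the usual inverse. For lists of any length $m$, define
\begin{equation}\label{eq:post}
k_\sigma(q_1,\dots,q_m):=\frac1m\sum_{j\in[m]}\tsig^{-1}(q_j).
\end{equation}

\begin{definition}[Omnipredictor for SIMs]\label{def:omni}
In Model~\ref{model}, a map $p:\ball(L)\to[0,1]^m$ is an \emph{$\eps$-omnipredictor} if \eqref{eq:omni} holds, with the post-processings \eqref{eq:post}, for all $(\sigma,\vw)\in\calS_\beta\times\calW$.
\end{definition}

Replacing $\vx,\vw,\sigma(s)$ by $\vx/L,\vw/R,\sigma(LRs)$ divides all losses by $LR$ and multiplies $\beta$ by $LR$. \textbf{We therefore take $L=R=1$ in Lemmas~\ref{lem:link}--\ref{lem:thin}, Algorithm~\ref{alg}, and Proposition~\ref{prop:online}}, and we set $\lambda:=\frac1{2\beta}\in[0,1]$. The case of all links is $\lambda=0$.

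\begin{lemma}[Inverse links are densities]\label{lem:link}
For every $\sigma\in\calS_\beta$ there is a density $\nu$ with $\lambda\le\nu\le\frac1\eta$ and $\tsig^{-1}=h_\nu$. Moreover, for all $q,y\in[0,1]$ and $z\in[-1,1]$,
\begin{equation}\label{eq:linearize}
\ell_\sigma(h_\nu(q),y)-\ell_\sigma(z,y)\le(q-y)(h_\nu(q)-z)+2\eta.
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be uniform on $[-1,1]$, and let $I\subseteq[0,1]$ be an interval. Since $\tsig$ increases at rate at least $\frac\eta2$, we have $\Pr[\tsig(s)\in I]\le|I|/\eta$. If $\beta<\infty$, then $\tsig$ is onto $[0,1]$ and $\beta$-Lipschitz (as $\beta\ge\frac12$), so also $\Pr[\tsig(s)\in I]\ge\lambda|I|$. Hence the random variable $\tsig(s)$ has a density $\nu$ with $\lambda\le\nu\le\frac1\eta$. Writing $a:=\tsig^{-1}(q)$,
\[
h_\nu(q)=\E[\sgn(q-\tsig(s))]=\E[\sgn(a-s)]=a.
\]
For the second claim, expand
\[
\ell_\sigma(a,y)-\ell_\sigma(z,y)=(q-y)(a-z)+\int_z^a(\tsig(u)-q)\dd u+\int_z^a(\sigma(u)-\tsig(u))\dd u.
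\]
By the definition of $a$, the first integral is nonpositive whether $z\le a$ or $z>a$. The second is at most $\eta|a-z|\le2\eta$.
\end{proof}

\subsection{Regret minimization}\label{ssec:regret}

A \emph{payoff} is a pair $\xi=(g,\vv)$ with $g:[0,1]\to[-1,1]$ measurable and $\vv\in\ball(1)$. It acts linearly on pairs $\zeta=(\nu,\vw)$ by $\ip\xi\zeta:=\ip g\nu+\vv\cdot\vw$. Given payoffs $\xi_t=(g_t,\vv_t)$, start from $\mu_1\equiv1$ and $\vw_1=\mathbf 0$, and update
\begin{equation}\label{eq:update}
\mu_{t+1}:=\big(1+\eta(g_t-\ip{g_t}{\mu_t})\big)\,\mu_t,\qquad\vw_{t+1}:=\proj_{\calW}(\vw_t+\eta\vv_t).
\end{equation}
The factor multiplying $\mu_t$ is at least $\frac12$ and has mean $1$ under $\mu_t$, so every $\mu_t$ is a positive density. So is $\nu_t:=\lambda+(1-\lambda)\mu_t$. We call $\zeta_t:=(\nu_t,\vw_t)$ the \emph{iterates}.

\begin{lemma}[Stochastic regret]\label{lem:regret}
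Let $K\ge1$ and $\delta\in(0,1)$. Suppose each payoff $\xi_t$ is determined by the first $t$ of $n$ random samples, and let $\bar\xi_t$ be its expectation given the first $t-1$. With probability $\ge1-\delta$, for all $\zeta=(\nu,\vw)$ such that $\nu$ is a density, $\lambda\le\nu\le K$, and $\vw\in\calW$,
\[
\sum_{t\in[n]}\ip{\bar\xi_t}{\zeta-\zeta_t}\le3B+12\sqrt{n\log\tfrac1\delta},\qquad\text{where }B:=\frac{\log K+2}\eta+5\eta n.
\]
\end{lemma}

\begin{proof}
We first show that $\sum_t\ip{\xi_t}{\zeta-\zeta_t}\le B$ for every sequence of payoffs. Let $u_t:=\eta(g_t-\ip{g_t}{\mu_t})$, so $|u_t|\le2\eta\le\frac12$. Since $u\le\log(1+u)+u^2$ for $|u|\le\frac12$, we have pointwise on $[0,1]$ that
\[
\sum_tu_t\le\log\mu_{n+1}+4\eta^2n\le\log K+\frac{\mu_{n+1}}K+4\eta^2n.
\]
Integrate this against $\nu-\lambda$, which takes values in $[0,K]$ and has integral $1-\lambda\le1$. Because $\ip{u_t}{\nu-\lambda}=\eta\ip{g_t}{\nu-\nu_t}$, we obtain
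\[
\eta\sum_t\ip{g_t}{\nu-\nu_t}\le\log K+1+4\eta^2n.
\]
For the weights, $\norm{\vw_{t+1}-\vw}^2\le\norm{\vw_t-\vw}^2-2\eta\,\vv_t\cdot(\vw-\vw_t)+\eta^2$ telescopes to $\eta\sum_t\vv_t\cdot(\vw-\vw_t)\le\frac12+\frac12\eta^2n$. Adding the two bounds proves the claim.

Next, let $\zeta'_t$ be the iterates obtained by running \eqref{eq:update} on the payoffs $\frac12(\bar\xi_t-\xi_t)$. Then
\[
\sum_t\ip{\bar\xi_t}{\zeta-\zeta_t}=\sum_t\ip{\xi_t}{\zeta-\zeta_t}+\sum_t\ip{\bar\xi_t-\xi_t}{\zeta-\zeta'_t}+\sum_t\ip{\bar\xi_t-\xi_t}{\zeta'_t-\zeta_t}.
\]
By the claim, the first two sums are at most $B$ and $2B$. The third does not involve $\zeta$. Its terms are bounded by $8$ in absolute value, and they are martingale differences because $\zeta_t$ and $\zeta'_t$ depend only on the first $t-1$ samples. By the Azuma--Hoeffding inequality, this sum exceeds $r>0$ with probability at most $\exp(-\frac{r^2}{128n})$. Take $r=12\sqrt{n\log(1/\delta)}$.
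\end{proof}

\section{Omniprediction for SIMs}\label{sec:main}

We give and analyze our learner in Section~\ref{ssec:online}. In Section~\ref{ssec:final}, we trim its output and compare the result with \cite{HTY25}.

\subsection{One-pass omnipredictor construction}\label{ssec:online}

\begin{algorithm}[H]
\caption{$\mathsf{OnlineOmnitron}(\{(\vx_t,y_t)\}_{t\in[n]},\eta,\lambda)$}\label{alg}
\DontPrintSemicolon
\textbf{Input:} i.i.d.\ samples $\{(\vx_t,y_t)\}_{t\in[n]}$ from $\calD$, step size $\eta\in(0,\frac14]$, floor $\lambda=\frac1{2\beta}$\;
$\mu_1\gets1$, $\vw_1\gets\mathbf 0$\;
\For{$t\in[n]$}{
$\sigma_t\gets h_{\nu_t}^{-1}$, where $\nu_t=\lambda+(1-\lambda)\mu_t$\;
$q_t\gets\sigma_t(\vw_t\cdot\vx_t)$\;
$g_t(\theta)\gets(q_t-y_t)\sgn(q_t-\theta)$ for $\theta\in[0,1]$, and $\vv_t\gets-(q_t-y_t)\vx_t$\;
Compute $\mu_{t+1}$ and $\vw_{t+1}$ by \eqref{eq:update}\;
}
\Return{$p=(p_1,\dots,p_n)$, \textup{where} $p_t(\vx):=\sigma_t(\vw_t\cdot\vx)$}
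\end{algorithm}

The density $\nu_t$ is a positive step function with breakpoints among $q_1,\dots,q_{t-1}$. By \eqref{eq:h}, $h_{\nu_t}$ is then an increasing, piecewise-linear bijection from $[0,1]$ to $[-1,1]$, with slope $2\nu_t\ge\frac1\beta$. Thus $\sigma_t$ is well defined and lies in $\calS_\beta$. If we store the pieces in a sorted list, iteration $t$ takes $O(d+t)$ time.

\begin{proposition}\label{prop:online}
Let $\delta\in(0,1)$ and $n\ge\frac1{\eta^2}\log\frac8{\eta\delta}$. With probability $\ge1-\frac\delta2$, Algorithm~\ref{alg} returns a $32\eta$-omnipredictor.
\end{proposition}

\begin{proof}
The head $p_t$ depends only on the first $t-1$ samples. Hence, by \eqref{eq:h} and Fubini's theorem, the payoffs $\xi_t=(g_t,\vv_t)$ satisfy, for every $\zeta=(\nu,\vw)$,
\begin{equation}\label{eq:payoff}
\ip{\bar\xi_t}\zeta=\E_{(\vx,y)\sim\calD}\big[(p_t(\vx)-y)\,\big(h_\nu(p_t(\vx))-\vw\cdot\vx\big)\big].
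\end{equation}
By construction $h_{\nu_t}(p_t(\vx))=\vw_t\cdot\vx$ for all $\vx$, so
\begin{equation}\label{eq:zero}
\ip{\bar\xi_t}{\zeta_t}=0.
\end{equation}
Apply Lemma~\ref{lem:regret} with $K=\frac1\eta$ and failure probability $\frac\delta2$, and suppose its conclusion holds. Both $\log K+2$ and $\log\frac2\delta$ are at most $\eta^2n$, so the bound in the lemma is at most $(18+12)\eta n=30\eta n$.

Now take any $(\sigma,\vw)\in\calS_\beta\times\calW$. Let $\nu$ be the density from Lemma~\ref{lem:link}, and let $\zeta:=(\nu,\vw)$. Then
\begin{align*}
\E\big[\ell_\sigma(k_\sigma(p(\vx)),y)-\ell_\sigma(\vw\cdot\vx,y)\big]
&\le\frac1n\sum_{t\in[n]}\E\big[\ell_\sigma(h_\nu(p_t(\vx)),y)-\ell_\sigma(\vw\cdot\vx,y)\big]\\
&\le2\eta+\frac1n\sum_{t\in[n]}\ip{\bar\xi_t}\zeta\\
&=2\eta+\frac1n\sum_{t\in[n]}\ip{\bar\xi_t}{\zeta-\zeta_t}\le32\eta.
\end{align*}
The first line is convexity of $\ell_\sigma$, the second uses \eqref{eq:linearize} and \eqref{eq:payoff}, and the third uses \eqref{eq:zero}.
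\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:final}

Proposition~\ref{prop:online} already gives the claimed sample size and runtime. It uses one head per sample, which is up to a factor of $O(\log\frac1\eta)$ more heads than in \cite{HTY25}. Keeping a random sublist removes this factor. We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}: if $\hat F$ is the empirical distribution function of $T$ i.i.d.\ draws from any distribution function $F$, then $\Pr[\sup_\theta|\hat F(\theta)-F(\theta)|>u]\le2e^{-2Tu^2}$ for all $u>0$.

\begin{lemma}[Subsampling heads]\label{lem:thin}
Let $p=(p_1,\dots,p_n)$ be an $\eps$-omnipredictor, let $T\ge\frac1{\eta^2}\log\frac6\delta$, and let $t_1,\dots,t_T$ be independent and uniform in $[n]$. With probability $\ge1-\frac\delta2$, $\hat p:=(p_{t_1},\dots,p_{t_T})$ is an $(\eps+2\eta)$-omnipredictor.
\end{lemma}

\begin{proof}
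Let $F_\vx$ and $\hat F_\vx$ be the empirical distribution functions of the lists $p(\vx)$ and $\hat p(\vx)$, and let $\Delta(\vx):=\sup_\theta|\hat F_\vx(\theta)-F_\vx(\theta)|$. By Lemma~\ref{lem:link} and \eqref{eq:h}, $k_\sigma(p(\vx))=1-2\ip{F_\vx}\nu$, and likewise for $\hat p$. As $\ell_\sigma$ is $1$-Lipschitz, replacing $p$ by $\hat p$ changes each expected loss by at most $2\,\E_\vx[\Delta(\vx)]$.

For fixed $\vx$, the inequality above gives $\Pr[e^{T\Delta(\vx)^2}>r]\le2r^{-2}$ for $r>1$, so $e^{T\Delta(\vx)^2}$ has mean at most $3$. By Fubini's theorem and Markov's inequality, $\E_\vx[e^{T\Delta(\vx)^2}]\le\frac6\delta$ with probability $\ge1-\frac\delta2$. Jensen's inequality then gives $\E_\vx[\Delta(\vx)]\le\sqrt{\log(6/\delta)/T}\le\eta$.
\end{proof}

We can now state our main result, for general $L$ and $R$.

\begin{theorem}\label{thm:main}
In Model~\ref{model}, let $\eps\in(0,LR)$, $\delta\in(0,1)$, and
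\[
\eta:=\frac\eps{34LR},\qquad n:=\left\lceil\frac1{\eta^2}\log\frac8{\eta\delta}\right\rceil,\qquad T:=\left\lceil\frac1{\eta^2}\log\frac6\delta\right\rceil.
\]
There is an algorithm that draws $n$ i.i.d.\ samples from $\calD$, runs in time $O(nd+n^2)$, and outputs pairs $\{(\sigma_j,\vw_j)\}_{j\in[T]}$ in $\calS_\beta\times\calW$. With probability $\ge1-\delta$, the multi-index model $\vx\mapsto(\sigma_j(\vw_j\cdot\vx))_{j\in[T]}$ is an $\eps$-omnipredictor (Definition~\ref{def:omni}).
\end{theorem}

\begin{proof}
Rescale so that $L=R=1$, run Algorithm~\ref{alg}, and keep $T$ heads drawn uniformly with replacement. This takes $O(nd+n^2)$ time. By Proposition~\ref{prop:online} and Lemma~\ref{lem:thin}, the result is a $34\eta$-omnipredictor with probability $\ge1-\delta$. In the original scale the error is $34\eta LR=\eps$.
\end{proof}

\begin{remark}[Recovering Theorem 5 of \cite{HTY25}]\label{rem:compare}
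The family $\calS_\infty$ contains every link considered in \cite{HTY25}, so it remains to compare costs. Their theorem concerns $\beta$-Lipschitz links with $\beta=\Omega(\frac1{LR})$. Write $\rho:=\frac{LR}\eps$ and $\kappa:=\frac{\beta L^2R^2}\eps=\Omega(\rho)$, and read all logarithms as at least $1$. Their sample size is
\[
N=\Theta\Big(\rho^2\Big(\min\big\{\kappa^2\log^3\kappa,\ \kappa+d\log\kappa\big\}+\log\tfrac1\delta\Big)\Big).
\]
Their model has $\Theta(\rho^2\log\frac1\delta)=\Theta(T)$ heads, and their runtime is $O((Nd+N\log^2N)\,T)$. We have $n=O(\rho^2(\log\rho+\log\frac1\delta))=O(N)$. We also have $n=O(T\log n)$, so $nd+n^2$ is within their runtime. Our post-processing \eqref{eq:post} has the same form as the one in their proof, which also inverts a linearly perturbed link (see the proof of their Lemma 5).
\end{remark}

\begin{remark}[Lipschitz heads]\label{rem:links}
Outside their formal statement, the authors of \cite{HTY25} note that their heads are $\beta$-Lipschitz when $2\beta LR\ge1$. Theorem~\ref{thm:main} with $\beta<\infty$ recovers this. We require comparator links to be onto $[0,1]$ in that case, because we need $\sigma^{-1}$ to have slope at least $\frac1\beta$ throughout $[0,1]$. The argument of \cite{HTY25} uses the same property, since it evaluates $\sigma^{-1}$ at arbitrary fitted values.

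Links that are not onto are covered by $\calS_\infty$. Alternatively, every $\beta$-Lipschitz link extends to a $\beta$-Lipschitz link from $[-LR-\frac1\beta,LR+\frac1\beta]$ onto $[0,1]$. Applying Theorem~\ref{thm:main} with $L+\frac1{\beta R}=O(L)$ in place of $L$ then gives $\beta$-Lipschitz heads against all $\beta$-Lipschitz links, with actions in this larger interval.
\end{remark}

\begin{thebibliography}{KKKS11}

\bibitem[BHH+26]{BHH26}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

\bibitem[CMS07]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[DHI+25]{DHI25}
C.~Dwork, C.~Hays, N.~Immorlica, J.~C. Perdomo, and P.~Tankala.
From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. In \emph{COLT}, 2025.

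\bibitem[FP26]{FP26}
G.~Farina and J.~C. Perdomo.
An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem[GHK+23]{GHK23}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[GKR+22]{GKR22}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[Hor63]{Hor63}
M.~Horstein.
Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9(3), 1963.

\bibitem[HTY25]{HTY25}
L.~Hu, K.~Tian, and C.~Yang.
Omnipredicting single-index models with multi-index models. In \emph{STOC}, 2025. Numbering follows arXiv:2411.13083 (November 2024).

\bibitem[HTY26]{HTY26}
L.~Hu, K.~Tian, and C.~Yang.
Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

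\bibitem[KF08]{KF08}
S.~M. Kakade and D.~P. Foster.
Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[KKKS11]{KKKS11}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir.
Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.

\bibitem[KLST23]{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng.
U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[KS09]{KS09}
A.~T. Kalai and R.~Sastry.
The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.

\bibitem[Mas90]{Mas90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem[NJLS09]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4), 2009.

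\bibitem[NR26]{NR26}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[OKK25]{OKK25}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim.
Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[ROK26]{ROK26}
J.~Rivkin, P.~Okoroafor, and M.~P. Kim.
The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

\bibitem[VTS05]{VTS05}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
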